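# Size and complexity of exact quantization for multistage stochastic linear problems with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic linear problems with integrable costs, finitely supported constraints and stage problems that are bounded below. Forcier, Gaubert and Leclère proved that, for independent stages, these problems have an exact quantization. They also obtained polynomial-time solvability when the horizon, the dimensions and the support sizes are fixed. We strengthen both results in terms of an explicit integer $\kappa$ determined by the dimensions. In their formulation, with $d_t\ge2$ variables at stage $t$, $\kappa$ is within a factor $3$ of the product $d_2\cdots d_T$.

For recourse matrices of full column rank, with at most $q$ rows per stage over all realizations, we obtain an exact scenario tree with branching at most $(q+1)^{2\kappa}$, without stagewise independence. For independent stages, rational data and an integration oracle, we compute an $\varepsilon$-solution in time $(q+1)^{O(\kappa)}$ times a fixed polynomial in the input length and $\log(1/\varepsilon)$. The support sizes need not be fixed. For a class of dimensions that includes the case above, both exponents are optimal up to an absolute factor when $\kappa$ is large. This is unconditional for the size of the quantization, and conditional on the Exponential Time Hypothesis for the running time.

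## 1. Introduction

### 1.1. Multistage stochastic linear programming

Let $T\ge2$, and consider the multistage stochastic linear problem (MSLP)

$$
\begin{aligned}
\min\quad & c_1^\top x_1+\mathbb E\Big[\sum_{t=2}^T \boldsymbol c_t^\top \boldsymbol v_t\Big]\\
\text{s.t.}\quad & A_1x_1\le b_1,\qquad \boldsymbol x_1\equiv x_1\in\mathbb R^{n_1},\\
& \boldsymbol A_t\boldsymbol v_t+\boldsymbol B_t\boldsymbol x_{t-1}\le \boldsymbol b_t,\qquad \sigma(\boldsymbol v_t)\subset\sigma(\boldsymbol\xi_{[t]}),\qquad t=2,\dots,T.
\end{aligned}
$$

Here $\boldsymbol\xi_t=(\boldsymbol c_t,\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$ and $\boldsymbol\xi_{[t]}=(\boldsymbol\xi_2,\dots,\boldsymbol\xi_t)$. The decision $\boldsymbol v_t=(\boldsymbol x_t,\boldsymbol u_t)$ has $d_t=n_t+m_t\ge1$ coordinates: $n_t$ *states*, which enter the next stage, and $m_t$ *controls*, which do not. We take $n_t\ge1$ for $t<T$ and $n_T=0$, and call $(n_t,m_t)_{2\le t\le T}$ the *profile*. The formulation of [6, 7] corresponds to $m_t=0$ for $t<T$.

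Writing $v=(y,u)$, the cost-to-go functions are given by $V_{T+1}\equiv0$ and

$$
\begin{aligned}
\hat V_t(x,\xi_{[t]})&=\inf\big\{c_t^\top v+V_{t+1}(y\mid\xi_{[t]}) : A_tv+B_tx\le b_t\big\},\\
V_t(x\mid\xi_{[t-1]})&=\mathbb E\big[\hat V_t(x,\boldsymbol\xi_{[t]})\mid\xi_{[t-1]}\big].
\end{aligned}
$$

**Assumption 1.** For $t=2,\dots,T$:

1. $(\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$ has finitely many realizations, each of positive probability, with at most $q$ rows altogether.
2. $\boldsymbol c_t$ is integrable and, almost surely, $\hat V_t(\cdot,\boldsymbol\xi_{[t]})$ does not take the value $-\infty$.
3. Every realization of $\boldsymbol A_t$ has rank $d_t$.

The third condition is a normalization. It can be enforced, without changing any value, by adding one control $z$ of cost zero and the rows $z\ge0$ and $z\ge v_j$ for all $j$.

We fix regular conditional laws and discard null sets of histories. Thus we may suppose that, at every remaining history, $\hat V_t>-\infty$, the future costs are conditionally integrable, and the conditional law is carried by remaining histories. The word *history* always refers to one of these.

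### 1.2. The exact quantization problem

A *uniform exact quantization* at stage $t$, after a history $\omega=\xi_{[t-1]}$, consists of atoms $\xi^1,\dots,\xi^K$ and positive probabilities $p_1,\dots,p_K$ such that

$$
V_t(x\mid\omega)=\sum_{i=1}^K p_i\,\hat V_t\big(x,(\omega,\xi^i)\big)\qquad\text{for all }x\in\mathbb R^{n_{t-1}}.\tag{1}
$$

The constraint data of each atom must be one of the given realizations. When the stages are independent, $V_t$ does not depend on $\omega$, and the costs of the atoms may be arbitrary vectors. A quantization is *partition-based* if its atoms and weights are the conditional means and the probabilities of the parts of a partition.

For independent stages, Forcier, Gaubert and Leclère [6, 7] construct a partition-based uniform exact quantization. They show that $V_t$ is affine on the cells of a complex that does not depend on the law of the costs. They deduce that the MSLP can be solved in time polynomial in its size and in $\log(1/\varepsilon)$, provided that $T$, $d_2,\dots,d_T$ and the numbers of realizations of the constraints are fixed. The statement in [6] does not specify the degree of the polynomial, and the authors note that their quantization can be very large. We address two questions.

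1. How many atoms does a uniform exact quantization need?
2. What is the best possible exponent of the running time?

### 1.3. Contribution

Both answers involve the integers

$$
\kappa_{T+1}=0,\qquad \kappa_t=d_t+1+n_t\kappa_{t+1},\qquad \kappa:=\kappa_2=\sum_{t=2}^T(d_t+1)\,n_2\cdots n_{t-1}.
$$

In the formulation of [6, 7], if all $d_t\ge2$, then

$$
d_2\cdots d_T\le\kappa\le3\,d_2\cdots d_T.\tag{2}
$$

For a scalar state, $\kappa=\sum_t(d_t+1)$.

**Theorem 1 (Quantization without stagewise independence).** *Under Assumption 1, at every stage $t\ge2$ and after every history $\omega$, there is a uniform exact quantization with*

$$K\le(q+1)^{2\kappa_t}$$

*atoms, each $(\omega,\xi^i)$ being a history of the original process. These quantizations form a finite scenario tree whose cost-to-go function at every node equals the true one at every state. If the stages are independent, the same quantization can be used at all nodes of a stage.*

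*Moreover, each $V_t(\cdot\mid\omega)$ is polyhedral. It is affine or identically $+\infty$ on each cell of a hyperplane arrangement that depends only on the realizations of the constraints.*

An algorithm needs access to the law of the costs. We use an integration oracle of the kind employed in [7].

**Assumption 2.** The stages are independent and the optimal value is not $-\infty$. The first-stage data and the listed realizations of the constraints are rational. The integer $L$ bounds their total encoding length and each $\log_2\mathbb E\|\boldsymbol c_t\|_1$.

An oracle receives a stage $t$, a realization $(A,B,b)$, a set $R$ defined by weak or strict rational linear inequalities, and a tolerance $\delta$. It returns $\mathbb P[E]$ and $\mathbb E[\mathbb 1_E\boldsymbol c_t]$ to within $\delta$, where $E=\{(\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)=(A,B,b),\ \boldsymbol c_t\in R\}$.

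For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point $x_1$ with $A_1x_1\le b_1$ such that $c_1^\top x_1+V_2(x_1)$ is finite and within $\varepsilon$ of the optimal value.

**Theorem 2 (Complexity).** *Under Assumptions 1 and 2, a deterministic algorithm either detects infeasibility, or returns an $\varepsilon$-solution and the optimal value to within $\varepsilon$. It uses*

$$
(q+1)^{O(\kappa)}\,\big(L+\log(1/\varepsilon)\big)^{O(1)}
$$

*bit operations and oracle calls. The implied constants are absolute.*

For fixed $T,d_2,\dots,d_T$, this bound is polynomial whatever the support sizes and the first-stage dimension. For mixtures of uniform laws on polytopes the oracle can be removed, and the running time is $L^{O(\kappa)}\log^{O(1)}(1/\varepsilon)$ (Corollary 8).

Call a profile *regular* if $m_t\ge2$ whenever $n_t\le1$. The profiles in (2) are regular. The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $n$ variables has no deterministic $O(2^{\delta n})$-time algorithm.

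**Theorem 3 (Lower bounds).** *Fix a regular profile. Consider the rational instances of this profile that satisfy Assumption 1 and have $n_1=1$, independent stages, at most $n_{t-1}$ realizations of the constraints at stage $t$, and costs that are uniform on boxes and independent of the constraints.*

*(a) Let $t\ge2$ and $n_t\ne1$. There are such instances, with $q$ arbitrarily large, for which every uniform exact quantization at stage $t$ has $\Omega(q^{\kappa_t/16-1})$ atoms.*

*(b) Under ETH, there are constants $\gamma_0,\kappa_0>0$, independent of the profile, with the following property. If $\kappa\ge\kappa_0$, no deterministic algorithm finds $\varepsilon$-solutions of these instances in time $O(L^{\gamma_0\kappa}\log^C(1/\varepsilon))$, for any $C$. Here $L$ is the input length.*

Thus, in the setting of (2), with costs uniform on boxes and under ETH, the best exponent of the running time is $\Theta(d_2\cdots d_T)$. With finitely supported costs, by contrast, the deterministic equivalent gives an exponent $O(T)$.

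### 1.4. Comparison with related work

The closest work is [6, 7]. From it we take the idea of propagating a distribution-free subdivision backwards in time, which builds on the chamber complexes of Billera and Sturmfels [2]. Our proof differs in two ways. First, we count the walls of the subdivision through determinants, so that only the state dimensions multiply in $\kappa$. Second, we never form the common refinement of the normal fans, and match a list of moments instead. The resulting atoms are not conditional means, and we prove only their existence, since the algorithm works with the moments directly. In exchange, they can be far fewer than the parts of any exact partition (Proposition 7).

The decomposition in Section 2 is a variant of the basis decomposition of Walkup and Wets [18], with ties broken by lexicographic perturbation [4]. Quantizations that are exact at a single state, for two-stage problems with continuous right-hand sides, are studied in [8].

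Two-stage problems are $\sharp$P-hard in unbounded dimension [10]. Buchheim [3] determines the complexity of several two-stage cases with a small second stage or low-dimensional noise. Theorem 3 concerns fixed dimensions, where the problem is polynomial and the issue is the exponent. The guarantees for sample average approximation [17] and stochastic dual dynamic programming [13, 14] involve powers of $1/\varepsilon$, and so address lower accuracies.

### 1.5. Structure of the paper

Section 2 treats a single stage problem. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively.

## 2. Polyhedral tools

### 2.1. Arrangements

An *arrangement* $\mathcal H$ in $\mathbb R^n$ is a finite set of nonconstant affine functions. Its *cells* are the nonempty sets obtained by prescribing a sign in $\{-,0,+\}$ for each function. They are relatively open polyhedra, and their number is at most

$$
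\sum_{i\le n}2^i\binom{|\mathcal H|}{i}\le(2|\mathcal H|+1)^n.\tag{3}
$$

By inserting the functions one at a time and solving linear programs, the cells can be listed in time polynomial in their number and in the encoding length of $\mathcal H$.

A function $W:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *$\mathcal H$-polyhedral* if its epigraph is a polyhedron and if, on each cell, it is affine or identically $+\infty$.

Suppose that $W$ is finite on a cell $F$. An affine minorant that touches $W$ at one point of $F$ touches it on all of $F$. Hence the subdifferential of $W$ is constant on $F$, and so is the directional derivative, which we denote by $W'_F$. Let $\ell_F^W$ be the affine function that agrees with $W$ on $F$ and is constant in the directions orthogonal to $F$. Its coefficients are fixed linear combinations of the values of $W$ at $\dim F+1$ fixed points of $F$.

### 2.2. Basis decomposition

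Fix an arrangement $\mathcal H$ in $\mathbb R^n$ and a matrix $A$ with $r$ rows, $d=n+m$ columns and rank $d$. For a cost $c$ and an $\mathcal H$-polyhedral $W$, put

$$
\Phi(\beta)=\inf\{c^\top v+W(y): v=(y,u),\ Av\le\beta\}.
$$

A *basis* is a pair $\tau=(F,I)$, where $F$ is a cell and $I$ is a set of $\dim F+m$ rows, such that the system

$$
y\in\operatorname{aff}F,\qquad A_Iv=\beta_I
$$

has a unique solution $v_\tau(\beta)=(y_\tau(\beta),u_\tau(\beta))$ for every $\beta$. This solution is affine in $\beta$.

Let $\beta^s=\beta+(s,s^2,\dots,s^r)$. We attach two numbers in $\{0,1\}$ to a basis.

- We set $\chi_\tau(\beta)=1$ if $y_\tau(\beta^s)\in F$ and $Av_\tau(\beta^s)\le\beta^s$ for all small $s>0$.
- We set $\psi_\tau(c,W)=1$ if $W$ is finite on $F$ and, for every $w=(w_y,w_u)\ne0$ with $A_Iw\le0$, the vector
$$
\big(c^\top w+W'_F(w_y),\,-Aw\big)\tag{4}
$$
is lexicographically positive. The value $+\infty$ counts as positive.

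The first depends only on the right-hand side, and the second only on the objective.

**Lemma 4.** *Suppose that $\Phi(\beta)>-\infty$. Then $\Phi(\beta)$ is finite if and only if some basis satisfies $\chi_\tau(\beta)\psi_\tau(c,W)=1$. This basis is then unique, and $v_\tau(\beta)$ is a minimizer. Moreover,*

$$
c^\top v_\tau(\beta')+\ell_F^W(y_\tau(\beta'))\le\Phi(\beta')\quad\text{for all }\beta',\text{ with equality at }\beta'=\beta.\tag{5}
$$

*Proof.* The conditions defining $\chi_\tau(\beta)$ are sign conditions on polynomials in $s$. Take $s>0$ so small that all these polynomials, for all bases, have their limiting signs. For $i\notin I$, the slack $\beta_i^s-A_iv_\tau(\beta^s)$ has coefficient $1$ on $s^i$, so it is nonzero. Thus the rows that hold with equality at $v_\tau(\beta^s)$ are exactly those of $I$.

Suppose that $\chi_\tau\psi_\tau=1$. If $v\neq v_\tau(\beta^s)$ is feasible for $\beta^s$, then $w=v-v_\tau(\beta^s)$ satisfies $A_Iw\le0$. By convexity and (4), $v_\tau(\beta^s)$ is therefore the unique lexicographic minimizer of $(c^\top v+W(y),-Av)$ on $\{Av\le\beta^s\}$. This point determines $F$ and $I$, so $\tau$ is unique.

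Now let $s\to0$. The limit $v_\tau(\beta)$ is feasible for $\beta$, and $W=\ell_F^W$ on the closure of $F$. The objective value of this limit is $\lim\Phi(\beta^s)\le\Phi(\beta)$. It is therefore a minimizer, and equality holds in (5) at $\beta$.

For $\beta'$ near $\beta^s$, the point $v_\tau(\beta')$ is still feasible and $y_\tau(\beta')\in F$, so it is optimal by (4). The affine function in (5) thus agrees with the convex function $\Phi$ on an open set, and is a minorant of it.

Conversely, suppose that $\Phi(\beta)$ is finite. The epigraph of $\Phi$ is a polyhedron, so $\Phi$ never equals $-\infty$, and $\Phi(\beta^s)\le\Phi(\beta)$ is finite. The minimizers for $\beta^s$ form a nonempty polyhedron on which $-Av$ is bounded below. Let $v^*$ minimize $-Av$ lexicographically on this polyhedron. Let $F$ be the cell containing $y^*$, and $J$ the set of active rows.

Suppose that some $w\ne0$ has $w_y$ parallel to $F$ and $A_Jw=0$. Then small moves from $v^*$ along $\pm w$ give minimizers. Since $Aw\neq0$, one of them contradicts the choice of $v^*$.

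Hence $J$ contains a set $I$ such that $\tau=(F,I)$ is a basis and $v^*=v_\tau(\beta^s)$. This gives $\chi_\tau=1$ and $J=I$. Every $w$ with $A_Iw\le0$ is then a feasible direction at $v^*$. Along a short step in this direction the objective is affine or infinite, so the choice of $v^*$ gives $\psi_\tau=1$. ∎

**Lemma 5.** *Let $\tau=(F,I)$ be a basis and let $W$ be finite on $F$. The linear parts of the functions of $\mathcal H$ that vanish on $F$ subdivide $\{w:A_Iw\le0\}$ into a fan of at most $2^d(2|\mathcal H|+1)^n$ pointed cones.*

*The set $R_\tau=\{c:\psi_\tau(c,W)=1\}$ is defined by the inequalities $c^\top w+W'_F(w_y)\ge0$, where $w$ runs over generators of the rays of this fan. An inequality is strict when $-Aw$ is lexicographically negative. The polyhedron $\bar R_\tau$ defined by the weak inequalities has at most $2^d(2|\mathcal H|+1)^n$ nonempty faces.*

*Proof.* The count of cones follows from (3), since each row of $I$ has two possible signs. The cones are pointed because, by definition of a basis, the linear forms involved have no common nonzero root.

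All directions in the relative interior of a cone lead from $F$ into the same cell. Hence $W'_F$ is either infinite on this relative interior or linear on the closed cone. Positive combinations preserve lexicographic positivity, so it suffices to test (4) on the rays.

Finally, $-\bar R_\tau$ has support function $w\mapsto W'_F(w_y)$, extended by $+\infty$ outside $\{A_Iw\le0\}$. Its nonempty faces are the subdifferentials of this function, and these are constant on the relative interior of each cone. ∎

## 3. Exact quantization of the multistage problem

### 3.1. Iterated arrangements

We define arrangements $\mathcal H_t$ in $\mathbb R^{n_{t-1}}$ backwards, starting from $\mathcal H_{T+1}=\emptyset$. Given a realization $(A,B,b)$ at stage $t$, choose $d_t+1$ equations in $v=(y,u)$ among

$$
A_iv=b_i-B_ix\qquad\text{and}\qquad g(y)=0\quad(g\in\mathcal H_{t+1}),
$$

with *at most $n_t$ of the second kind*. The determinant of their augmented matrix, with rows in a fixed order, is affine in $x$. Let $\mathcal H_t$ consist of all nonconstant functions obtained in this way.

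Let $\mathfrak B_t$ be the disjoint union, over the realizations at stage $t$, of the sets of bases of $(A,\mathcal H_{t+1})$. For $\tau\in\mathfrak B_t$ we abbreviate $\chi_\tau(b-Bx)$ and $v_\tau(b-Bx)$ to $\chi_\tau(x)$ and $v_\tau(x)$.

**Lemma 6.** *For $\tau\in\mathfrak B_t$, the function $\chi_\tau$ is constant on each cell of $\mathcal H_t$. Moreover,*

$$
|\mathcal H_t|+1\le(q+1)^{\kappa_t},\qquad|\mathfrak B_t|\le2^{n_t}(q+1)^{\kappa_t-1}.
$$

*Proof.* The space $\operatorname{aff}F$ is defined by $n_t-\dim F$ functions of $\mathcal H_{t+1}$. Together with the rows of $I$, they give a nonsingular system of $d_t$ equations.

Consider any further equation of either kind. Its residual at the perturbed solution has the form $\rho(x)+\pi(s)$, where $\pi$ is a polynomial independent of $x$ and $\pi(0)=0$. By Cramer's rule, $\rho$ is a constant multiple of the determinant of the $d_t+1$ equations. If at most $n_t$ of them are of the second kind, this determinant is constant or belongs to $\mathcal H_t$, up to sign. Otherwise $F$ is a point and the further equation involves only $y$, so $\rho$ is constant. In all cases the sign of the residual for small $s$ depends only on the cell of $x$. These signs determine $\chi_\tau(x)$.

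Counting the choices gives

$$
|\mathcal H_t|\le q^{d_t+1}(|\mathcal H_{t+1}|+1)^{n_t},\qquad |\mathfrak B_t|\le q^{d_t}(2|\mathcal H_{t+1}|+1)^{n_t}.
$$

The stated bounds follow by induction. ∎

### 3.2. Proof of Theorem 1

We use Richter's theorem [16]; see also [1]. *If $f$ is an integrable map from a probability space to $\mathbb R^D$, then $\mathbb E[f]$ is a convex combination of at most $D+1$ values of $f$, which may be taken on any prescribed set of probability one.*

We argue backwards in $t$. The induction hypothesis has three parts:

- $V_{t+1}(\cdot\mid\xi_{[t]})$ is $\mathcal H_{t+1}$-polyhedral;
- its value at each $y$ is measurable in the history;
- whenever this value is finite, its modulus is at most $C(y)\,\mathbb E[\sum_{t'>t}\|\boldsymbol c_{t'}\|_1\mid\xi_{[t]}]$, with $C(y)$ independent of the history.

Put $\boldsymbol W=V_{t+1}(\cdot\mid\boldsymbol\xi_{[t]})$. For a basis $\tau=(F,I)\in\mathfrak B_t$ attached to $(A,B,b)$, define

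$$
\boldsymbol\theta_\tau=\mathbb 1_{(\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)=(A,B,b)}\,\psi_\tau(\boldsymbol c_t,\boldsymbol W),\qquad
\boldsymbol\lambda_\tau(v)=\boldsymbol\theta_\tau\big(\boldsymbol c_t^\top v+\ell_F^{\boldsymbol W}(y)\big),
$$

with $\boldsymbol\lambda_\tau=0$ when $\boldsymbol\theta_\tau=0$.

Each derivative in Lemma 5 is a difference quotient of $\boldsymbol W$ between two fixed points, so $\boldsymbol\theta_\tau$ is measurable. By the induction hypothesis, the $d_t+1$ coefficients of $\boldsymbol\lambda_\tau$ are conditionally integrable. Lemma 4 gives, for every $x$,

$$
\mathbb 1_{\hat V_t(x,\boldsymbol\xi_{[t]})<\infty}=\sum_\tau\chi_\tau(x)\boldsymbol\theta_\tau,\qquad
\hat V_t(x,\boldsymbol\xi_{[t]})=\sum_\tau\chi_\tau(x)\boldsymbol\lambda_\tau(v_\tau(x))\ \text{ when finite}.
$$

Taking conditional expectations, we obtain

$$
V_t(x\mid\omega)=
\begin{cases}
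\displaystyle\sum_\tau\chi_\tau(x)\,\mathbb E[\boldsymbol\lambda_\tau\mid\omega]\big(v_\tau(x)\big)&\text{if }\displaystyle\sum_\tau\chi_\tau(x)\,\mathbb E[\boldsymbol\theta_\tau\mid\omega]=1,\\[2mm]
+\infty&\text{otherwise.}
\end{cases}\tag{6}
$$

The conditional law enters (6) only through $(d_t+2)|\mathfrak B_t|$ moments, none of which depends on $x$. Richter's theorem gives a law with the same moments on

$$
K\le1+(d_t+2)|\mathfrak B_t|\tag{7}
$$

histories extending $\omega$. This proves (1), including at the points where $V_t=+\infty$. Since $d_t\le q$ and $n_t+1\le\kappa_t$, Lemma 6 gives

$$
K\le(q+3)\,2^{n_t}(q+1)^{\kappa_t-1}\le(q+1)^{2\kappa_t}.
$$

By (1), $V_t(\cdot\mid\omega)$ is polyhedral. By (6) and Lemma 6, it is $\mathcal H_t$-polyhedral. Formula (6) also gives the other two parts of the induction hypothesis at stage $t$.

Finally, apply (1) at the root, then after each selected history, and so on. By backward induction on the resulting tree, its cost-to-go functions are the true ones. For independent stages, the moments do not depend on $\omega$, so one choice of atoms serves all nodes of a stage. ∎

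If $n_t\ge2$ for $2\le t<T$, then $\sum_t\kappa_t\le2\kappa$, so the whole tree has at most $(q+1)^{4\kappa}$ scenarios.

### 3.3. Comparison with partitions

For two stages, deterministic constraints and $d$ recourse variables, (7) gives at most $1+(d+2)\binom qd$ atoms. Partitions cannot achieve this in general.

**Proposition 7.** *Fix $d\ge3$. There are two-stage problems with $d$ recourse variables and $q$ deterministic rows, $q$ arbitrarily large, for which every partition-based uniform exact quantization has $\Omega(q^{(d-1)^2})$ atoms.*

*Proof.* Let $e=d-1$. In each coordinate hyperplane of $\mathbb R^e$, take an $(e-1)$-simplex with the origin in its relative interior. Replace each of the $e^2$ vertices by $N$ generic nearby points. This gives $q=e^2N$ points $a_j$, and $e$ families of $N^e$ perturbed simplices.

For small perturbations there is an open ball $U\subset\operatorname{conv}\{a_j\}$ with two properties. Each perturbed simplex coincides in $U$ with its affine hull. Any $e$ of these hyperplanes, one from each family, meet in a single point of $U$.

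These $N^{e^2}$ points are distinct. Indeed, two hyperplanes of one family meet in dimension at most $e-2$, so generically they have no point in common with $e-1$ hyperplanes from the other families. For a generic linear form, each of these points is the lowest vertex of a full-dimensional cell. The hyperplanes therefore cut $U$ into at least $N^{e^2}$ regions.

Take the constraints $(a_j,1)^\top v\le x_j$ and the cost $-(\boldsymbol a,1)$, with $\boldsymbol a$ uniform on $U$. The recourse value is $-E_x(\boldsymbol a)$, where $E_x$ is the lower convex envelope of the points $(a_j,x_j)$. Given a perturbed simplex $\Delta$, let $x$ equal $0$ at its vertices and $1$ elsewhere. Then $E_x\ge0$ vanishes exactly on $\Delta$.

Exactness at $x$ forces equality in Jensen's inequality on each part of the partition. Each part thus lies, up to a null set, in a convex set on which $E_x$ is affine. Such a set cannot contain points of $U$ strictly on both sides of $\Delta$. As this holds for every $\Delta$, each part lies in a single region, up to a null set. ∎

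## 4. Complexity results

Call a quantity *moderate* if it obeys the bound of Theorem 2. We have $T\le\kappa$, and $n_{t-1}\kappa_t\le\kappa$ for $t\ge3$. By (3) and Lemma 6, the numbers $|\mathcal H_t|$ and $|\mathfrak B_t|$ are moderate. So is the number of cells of $\mathcal H_t$ for $t\ge3$. The cells of $\mathcal H_2$ will never be listed.

### 4.1. Proof of Theorem 2

Let $\eta$ be the largest power of $2$ not exceeding $\varepsilon/(8T+3)$.

**Step 1: bounding the decisions.** Clear denominators, so that the constraints have integer entries of modulus at most $2^L$. Let $M_t\ge1$ be the least bound on the moduli of the coefficients of $\mathcal H_t$. Then

$$
M_t\le(d_t+1)!\,2^{L(d_t+1)}M_{t+1}^{n_t},
$$

so $\log M_t=O(L\kappa_t)$. Cramer's rule gives $\|v_\tau(x)\|_\infty\le2^{O(L\kappa)}(1+\|x\|_\infty)$.

By Theorem 1, a feasible first-stage problem has an optimum that solves a linear program over the closure of a cell of $\mathcal H_2$, intersected with $\{A_1x\le b_1\}$. It therefore has an optimum of norm at most $2^{O(n_1L\kappa)}$.

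Choose $R_1$ at least this large. Then choose successively $R_t$ bounding $\|v_\tau(x)\|_\infty$ for all $\tau\in\mathfrak B_t$ and $\|x\|_\infty\le R_{t-1}$. These integers have moderate length. By Lemma 4 and backward induction, imposing $\|x_1\|_\infty\le R_1$ and $\|v_t\|_\infty\le R_t$ changes neither the optimal value nor $V_t$ on the box of radius $R_{t-1}$.

We add these rows. For $t\ge3$ we also repeat the rows $\|x_{t-1}\|_\infty\le R_{t-1}$ at stage $t$. This preserves $\kappa$, replaces $q$ by at most $5q^2$, and keeps $L$ moderate. From now on the arrangements and bases are those of the modified problem. Its stage problems have bounded feasible sets, and $D_t=\operatorname{dom}V_t$ is a polytope for $t\ge3$.

**Step 2: evaluating the Bellman operator.** Let $W$ be $\mathcal H_{t+1}$-polyhedral with domain $D_{t+1}$. Suppose that it is given as the lower convex envelope of a rational list of points of moderate encoding length. Let $\mathcal T_tW$ be the function obtained by putting $W$ in place of $V_{t+1}$ in the definition of $V_t$.

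A point $x$ is in the domain of $\mathcal T_tW$ exactly when, for each realization, some $v$ satisfies $Av+Bx\le b$ and $y\in D_{t+1}$. This domain is $D_t$, which is thus the projection of an explicit polyhedron of moderate size.

The argument of Section 3.2 shows that $\mathcal T_tW$ is $\mathcal H_t$-polyhedral. By (5) and (6), for $x\in D_t$, the function

$$
a_x(x')=\sum_{\tau\in\mathfrak B_t}\chi_\tau(x)\,\mathbb E[\boldsymbol\lambda_\tau]\big(v_\tau(x')\big)
$$

is an affine minorant of $\mathcal T_tW$, exact at $x$.

We list the bases and the rays of Lemma 5, and compute $\ell_F^W$ and the required values of $W'_F$ by linear programming. One oracle call on $R_\tau$ then approximates $\mathbb E[\boldsymbol\lambda_\tau]$. All coefficients involved have moderate length. A tolerance of moderate length therefore yields affine functions $\tilde a_x$ with

$$
|\tilde a_x(x')-a_x(x')|\le\eta\qquad(x\in D_t,\ \|x'\|_\infty\le R_{t-1}).\tag{8}
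$$

The oracle calls do not depend on $x$. Hence the $\tilde a_x$ form a finite family, and each has moderate encoding length. To compute $\tilde a_x$ from $x$, one only has to evaluate the signs defining the $\chi_\tau(x)$.

**Step 3: the backward pass.** Set $\tilde V_{T+1}=0$. For $t=T,\dots,3$, we replace $U=\mathcal T_t\tilde V_{t+1}$ by a rounded function $\tilde V_t$ that is still $\mathcal H_t$-polyhedral.

List the cells of $\mathcal H_t$ contained in $D_t$. If there is none, the problem is infeasible. Otherwise let $Z$ be the set of those that are points. The closure of each listed cell is a polytope with vertices in $Z$.

Using (8), compute for each $z\in Z$ a multiple $\hat\alpha_z$ of $\eta$ within $2\eta$ of $U(z)$. Then solve the following linear system, whose unknowns are numbers $\alpha_z$ and one affine function $\ell_F$ per listed cell:

$$
|\alpha_z-\hat\alpha_z|\le2\eta,\qquad \ell_F(z)\le\alpha_z\quad(z\in Z),\qquad \ell_F(z)=\alpha_z\quad(z\in Z\cap\operatorname{cl}F).\tag{9}
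$$

The system is feasible: take $\alpha_z=U(z)$, and let $\ell_F$ support $U$ at a point of $F$.

Let $\tilde V_t$ be the lower convex envelope of the points $(z,\alpha_z)$. By (9), it equals $\ell_F$ on each $F$. It is therefore $\mathcal H_t$-polyhedral with domain $D_t$. Both $U$ and $\tilde V_t$ are affine on the closure of each cell, so $|\tilde V_t-U|\le4\eta$ on $D_t$. Since $\mathcal T_t$ is nonexpansive in the supremum norm,

$$
|\tilde V_t-V_t|\le4(T-t+1)\eta\quad\text{on }D_t.
$$

The data of (9) are the points of $Z$ and multiples of $\eta$ of modulus at most $\sup_{D_t}|V_t|+1$. Their length has a moderate bound that does not depend on the encoding of $\tilde V_{t+1}$. Thus encoding lengths do not accumulate from stage to stage, and the whole pass takes moderate time.

**Step 4: the first stage.** Let $X=\{x:A_1x\le b_1\}\cap D_2$. If $X$ is empty, the problem is infeasible. Otherwise, $G(x)=c_1^\top x+\mathcal T_2\tilde V_3(x)$ is within $4T\eta$ of the true objective on $X$. For a threshold $\zeta$, consider the polytope

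$$
X_\zeta=\{x\in X:\ c_1^\top x+\tilde a_{x'}(x)\le\zeta\ \text{ for all }x'\in X\}.
$$

We regard it in the extended space in which $X$ has an explicit description.

We use [9, Theorem 6.4.1]. *Given a strong separation oracle for a rational polyhedron, and a bound on the encoding length of each of its defining inequalities, one can find a point of it or certify that it is empty, in oracle time polynomial in this bound and the dimension.* We run this algorithm with early stopping, in the manner of Karmarkar and Karp [12]. At a queried point $x$:

- if an inequality describing $X$ is violated, return it;
- otherwise, if $c_1^\top x+\tilde a_x(x)>\zeta$, return the inequality indexed by $x'=x$;
- otherwise, stop.

Every answer returned is a valid separation answer for $X_\zeta$. If we stop, or if a point of $X_\zeta$ is found, then (8) gives a point of $X$ with $G\le\zeta+\eta$. If $X_\zeta$ is empty, then $\min_XG>\zeta-\eta$, because each $a_{x'}$ is a minorant.

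Bisection on $\zeta$ finds, in moderately many rounds, a point $x\in X$ with $G(x)\le\min_XG+3\eta$. It also finds $\min_XG$ to within $3\eta$. For the true objective both errors are at most $(8T+3)\eta\le\varepsilon$. ∎

### 4.2. Explicit distributions

**Corollary 8.** *In Theorem 2, suppose that the realizations of the constraints have rational probabilities. Suppose also that, given each realization, the cost law is a finite rational mixture of uniform laws on rational polytopes, of any dimension, described by inequalities. Then no oracle is needed, and the running time is $L^{O(\kappa)}\log^{O(1)}(1/\varepsilon)$, where $L$ is the total input length.*

*Proof.* The oracle is called only on sets $R_\tau$. A polytope $P$ of the mixture has at most $(L+1)^{d_t}$ nonempty faces. Faces of an intersection are intersections of faces, so by Lemma 5 the polytope $Q=P\cap\bar R_\tau$ has $L^{O(\kappa)}$ faces.

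If $P\cap R_\tau$ is empty or $\dim Q<\dim P$, its mass is zero. Otherwise $P\cap R_\tau$ contains the relative interior of $Q$, and we may integrate over $Q$.

List the faces of $Q$ by linear programming. Measure each face through a coordinate projection that is bijective on its affine hull. A face is a union of pyramids, with apex at one of its vertices, over the facets not containing that vertex. This gives the volumes and first moments of all faces, in order of increasing dimension, with polynomially many operations in the number of faces.

These numbers are sums of integrals over simplices spanned by vertices of $Q$. They therefore have the common denominator $(d_t+1)!\,\Delta^{d_t+1}$, where $\Delta$ is a common denominator of the vertices. Their lengths thus obey the stated bound. ∎

## 5. Lower bounds

Fix a regular profile. In this section, implied constants may depend on it. Put

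$$
r_t=\lfloor m_t/2\rfloor,\qquad k_{T+1}=0,\qquad k_t=r_t+n_tk_{t+1}.
$$

We claim that

$$
\kappa_t\le8k_t.\tag{10}
$$

Consider the tree rooted at level $t$ in which each node of level $t'$ has $n_{t'}$ children, and let $J$ be its number of nodes. Then $\kappa_t$ and $k_t$ are the sums over the nodes of $d_{t'}+1$ and of $r_{t'}$. Since $d_{t'}+1\le n_{t'}+2r_{t'}+2$, we get $\kappa_t\le2k_t+3J$. At least half of the nodes have at most one child, and these have $r_{t'}\ge1$ by regularity. Hence $J\le2k_t$, which proves (10).

### 5.1. Cost-to-go functions that encode sumsets

Let $S\subset\{0,\dots,M\}$ have $N\ge2$ elements, with $M\ge2$. Let $S_k$ be the set of sums of $k$ elements of $S$, repetitions allowed. Let $\varphi$ be the piecewise linear interpolant of $z\mapsto z^2$ on $S$, extended by $+\infty$ outside $\operatorname{conv}S$.

The *corners* of a polyhedral function on a compact interval are the endpoints and the points where the slope changes. The corners of $\varphi$ are the points of $S$.

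We build an instance with $n_1=1$. The controls at stage $t$ are $r_t$ pairs $(z_j,e_j)$ and, if $m_t$ is odd, one spare variable fixed to zero. An index $\boldsymbol i$ is drawn uniformly from $\{1,\dots,n_{t-1}\}$. With $x$ the incoming state, the constraints are

$$
\sum_{j=1}^{n_t}y_j+\sum_{j=1}^{r_t}z_j=x_{\boldsymbol i},\qquad y_j\in\operatorname{conv}S_{k_{t+1}},\qquad(z_j,e_j)\in\operatorname{epi}\varphi.
$$

The costs of the $y_j$ and $z_j$ are uniform on $[-C_t,C_t]$, where $C_t=2^{T-t}(4M+1)$. The other costs are uniform on $[1,2]$. All these random variables are independent. The instance belongs to the class of Theorem 3, has $q=\Theta(N)$, and has encoding length $O(N\log M)$.

**Proposition 9.** *For this instance,*

$$V_t(x)=\frac1{n_{t-1}}\sum_{i=1}^{n_{t-1}}f_t(x_i),$$

*where $f_t$ is polyhedral with domain $\operatorname{conv}S_{k_t}$ and is $(2C_t-1)$-Lipschitz on it. The corners of $f_t$ are exactly the points of $S_{k_t}$. At each interior corner, its slope jumps by at least $M^{-O(1)}$.*

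*Proof.* We argue backwards in $t$. Condition on the costs $\gamma_j$ of the variables $e_j$, and minimize over these variables. Consider the $n_t+r_t$ functions $h_j$ consisting of $n_t$ copies of $f_{t+1}/n_t$ and the functions $\gamma_j\varphi$. They are $(C_t-1)$-Lipschitz on their domains. Their slope jumps are at least some $\delta\in(0,1]$, where $\delta\ge M^{-O(1)}$ does not depend on the $\gamma_j$.

The value of the stage problem is $h(x_{\boldsymbol i})$, where

$$
h(z)=\min\Big\{\sum_j\big(h_j(\zeta_j)+c_j\zeta_j\big):\ \sum_j\zeta_j=z\Big\}.\tag{11}
$$

The epigraph of $h$ is the Minkowski sum of the epigraphs of the summands. Hence each corner of $h$ is a sum of corners of the $h_j$, and so lies in $S_{k_t}$. Also, each slope of $h$ is a slope of a summand. It follows that $f_t=\mathbb E[h]$ has the stated domain and Lipschitz constant, and has no corner outside $S_{k_t}$.

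Conversely, write a point $z\in S_{k_t}$ as $\sum_j\zeta_j$, where $\zeta_j$ is a corner of $h_j$. The set $\partial h_j(\zeta_j)\cap[-C_t,C_t]$ contains an interval of length $\delta$. Let $\mu_j$ be its midpoint. With conditional probability $(\delta/(4C_t))^{n_t+r_t}$, we have $|c_j+\mu_j|\le\delta/4$ for all $j$.

On this event, $[-\delta/4,\delta/4]$ lies in the subdifferential of every summand at $\zeta_j$, and hence in $\partial h(z)$. If $z$ is interior, the slope of $f_t$ therefore jumps at $z$ by at least $(\delta/2)(\delta/(4C_t))^{d_t}$. ∎

### 5.2. Proof of Theorem 3(a)

Take $S=\{(k_t+1)^j:0\le j<N\}$. Distinct multisets of size $k_t$ have distinct sums, so $|S_{k_t}|\ge N^{k_t}/k_t!$.

Restrict (1) to the line $x=(z,\dots,z)$. The left side is $f_t$. In each atom, the costs of the $e_j$ are nonnegative, since otherwise the value would be $-\infty$. Each atom therefore contributes a function of the form (11). Counting slopes shows that this function has at most $n_tN^{k_{t+1}}+r_tN$ corners.

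Every corner of $f_t$ is a corner of one of these functions. Therefore

$$
K\ge\frac{N^{k_t}}{k_t!\,\big(n_tN^{k_{t+1}}+r_tN\big)}.
$$

If $n_t\ne1$, then $k_{t+1}\le k_t/2$, so $K=\Omega(N^{k_t/2-1})$. We conclude by (10). ∎

### 5.3. Proof of Theorem 3(b)

By the sparsification lemma [11], ETH excludes, for some $\delta>0$, an $O(2^{\delta(n+m)})$-time algorithm for 3-SAT with $n$ variables and $m$ clauses. The reduction in [5, Section 34.5.5] turns such a formula into a Subset Sum instance with $2(n+m)$ integers of $n+m$ decimal digits. So there is $\sigma\in(0,1]$ such that Subset Sum with $\nu$ positive integers at most $4^\nu$ has no $O(2^{\sigma\nu})$-time algorithm.

Set $\gamma_0=\sigma/16$, $\kappa_0=16/\sigma$ and $k=k_2$. By (10), $k\ge2/\sigma\ge2$. Suppose that an algorithm with the running time in (b) exists.

**Reduction to a sumset.** This step is the usual passage to $k$-SUM; compare [15]. Let the $\nu$ integers have total $\Sigma$, and let $b\in\{0,\dots,\Sigma\}$ be the target. Split the integers into groups $0,\dots,k-1$ of size at most $\lceil\nu/k\rceil$. Put $Q=k\Sigma+1$ and

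$$
S=\bigcup_{j=0}^{k-1}\big\{Q(k+1)^j+a:\ a\text{ is a subset sum of group }j\big\},\qquad z^*=Q\sum_{j=0}^{k-1}(k+1)^j+b.
$$

Division by $Q$ and expansion in base $k+1$ show that any $k$ elements with sum $z^*$ include exactly one from each group. Hence $z^*\in S_k$ if and only if the Subset Sum instance has a solution. Moreover, $z^*$ is interior to $\operatorname{conv}S_k$, and we have $N=O(2^{\nu/k})$ and $\log M=O(\nu)$.

By Proposition 9, the slope jump of $V_2=f_2$ at $z^*$ is zero if there is no solution. Otherwise it is at least an explicit number $\delta^*=2^{-O(\nu)}$. Take $\varepsilon=\delta^*/13$.

**Recovering slopes from $\varepsilon$-solutions.** As in [10], we bisect on the first-stage cost. The first stage minimizes $-\lambda x+V_2(x)$ over $\operatorname{conv}S_k$. For $z\in\{z^*-1,z^*\}$, the function $V_2$ is affine on $[z,z+1]$. Let $\alpha$ be its slope there.

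By convexity, an $\varepsilon$-solution $x\ge z+1/2$ certifies that $\alpha\le\lambda+2\varepsilon$. Likewise, an $\varepsilon$-solution $x\le z+1/2$ certifies that $\alpha\ge\lambda-2\varepsilon$. Bisection on $\lambda\in[-2C_2,2C_2]$ therefore finds $\alpha$ to within $3\varepsilon$ in $O(\nu)$ calls. The two slopes give the jump at $z^*$ to within $6\varepsilon<\delta^*/2$, which decides the instance.

Each call has $L=2^{\nu/k}\nu^{O(1)}$ and $\log(1/\varepsilon)=O(\nu)$. By (10), the total time is at most

$$
\big(2^{\nu/k}+2^{8\gamma_0\nu}\big)\nu^{O(1)}\le2^{\sigma\nu/2}\nu^{O(1)}.
$$

This contradicts the choice of $\sigma$. ∎

## 6. Conclusion

Under Assumption 1, uniform exact quantization does not require independent stages. Under Assumptions 1 and 2, polynomial solvability for a fixed horizon and fixed dimensions does not require fixed support sizes. For regular profiles, the running-time exponent $O(\kappa)$ is optimal under ETH up to an absolute factor. The same holds unconditionally for the exponent $O(\kappa_t)$ of the number of atoms, at stages with $n_t\ne1$. We have not determined the best absolute constants, nor the number of atoms needed at a stage with a scalar outgoing state.

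## References

1. C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134 (2006), 3035–3040.
2. L. J. Billera and B. Sturmfels. Fiber polytopes. *Ann. of Math.* 135 (1992), 527–549.
3. C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.
4. A. Charnes. Optimality and degeneracy in linear programming. *Econometrica* 20 (1952), 160–170.
5. T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.
6. M. Forcier, S. Gaubert and V. Leclère. Exact quantization methods for Multistage Stochastic Linear Problem. Talk at ECSO-CMS, Venice, 2022.
7. M. Forcier, S. Gaubert and V. Leclère. Exact quantization of multistage stochastic linear problems. *SIAM J. Optim.* 34 (2024), 533–562.
8. M. Forcier and V. Leclère. Generalized adaptive partition-based method for two-stage stochastic linear programs. *Oper. Res. Lett.* 50 (2022).
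9. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, 2nd ed. Springer, 1993.
10. G. A. Hanasusanto, D. Kuhn and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Math. Program.* 159 (2016), 557–569.
11. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63 (2001), 512–530.
12. N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. FOCS*, 1982, 312–320.
13. G. Lan. Complexity of stochastic dual dynamic programming. *Math. Program.* 191 (2022), 717–754.
14. V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
15. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *Proc. SODA*, 2010, 1065–1075.
16. H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3 (1957), 147–162.
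17. A. Shapiro, D. Dentcheva and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.
18. D. W. Walkup and R. J.-B. Wets. Lifting projections of convex polyhedra. *Pacific J. Math.* 28 (1969), 465–475.
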